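\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{informal}{Main Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rounds}{\mathsf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{Gap}
\DeclareMathOperator{\Ren}{Ren}
\DeclareMathOperator*{\argmin}{arg\,min}

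\title{The Round Complexity of Learning in General Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many rounds are needed to learn a coarse correlated equilibrium when $Q$ payoff queries can be made in parallel in each round.
For $N$ players, $K$ actions and accuracy $\eps$, the answer is $1+\min\{\eps^{-2},N/\log Q\}\log K$, up to a factor $O(\log(1/\eps))$.
This holds for all $Q$ above a threshold that is polynomial if $K$ or $\eps$ is fixed, and quasi-polynomial in general.
The lower bound needs no such threshold, and it applies to randomized algorithms that observe exact expected payoffs, or indeed arbitrary linear functionals of the game.
It shows that even $\exp(\Theta(\eps^2N))$ queries per round do not improve on the round count of Hedge, which makes a single query per round.
The upper bound comes from a sampling algorithm whose regularizer, defined on unnormalized strategies, controls R\'enyi divergences between the normalized ones.
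\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A procedure that learns an equilibrium of an unknown game usually repeats three steps:
(\emph{i})~it proposes strategies for the players;
(\emph{ii})~it observes what each action would have earned against them;
(\emph{iii})~it revises its proposal.
If every player runs Hedge \cite{FS97}, then $\lceil2\eps^{-2}\log K\rceil$ repetitions produce an $\eps$-approximate coarse correlated equilibrium (CCE) of any game with $K$ actions per player, however many players there are \cite{CBL06}.

These repetitions are sequential, since each proposal depends on the previous observation.
When payoffs come from a simulator or from batches of experiments, many proposals can be evaluated at once, and the scarce resource is the number of \emph{rounds}.
With unlimited parallelism one round is enough: read all $K^N$ payoff profiles of the $N$-player game and solve a linear program.
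Our subject is the range between these two extremes.

\begin{quote}
\centering\itshape
How many rounds does it take to learn an equilibrium of a general game,\\
if $Q$ strategy profiles can be evaluated in each round?
\end{quote}

We ask this in the full-information model, where evaluating a mixed profile returns the exact expected payoff of every action of every player.
Exactness is a real obstacle to lower bounds.
A single query can identify a whole matrix game whose entries come from a known countable set \cite{HSEK23}, so it does not help to hide information in events of small probability.
For this reason, and because sampling is the natural way to use parallel queries, it matters that a lower bound covers exact feedback and randomization together.

\subsection*{Our results and related work}
Let $\Rounds(N,K,\eps,Q)$ be the least number of rounds in which a randomized algorithm can find an $\eps$-CCE with $Q$ queries per round.

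\begin{informal}[Informal version]
For $\eps\le1/2$ and $Q\ge Q_0:=(NK)^2(9/\eps)^{4+6\log K}$,
\[
 \min\Bigl\{\frac{\log K}{\eps^2},\,\frac{N\log K}{\log Q}\Bigr\}
 \;\lesssim\;\Rounds(N,K,\eps,Q)\;\lesssim\;
 1+\min\Bigl\{\frac{\log K}{\eps^2},\,\frac{N\log K}{\log Q}\log\frac1\eps\Bigr\}.
\]
The lower bound holds for every $Q\ge1$ if $\log Q$ is replaced by $\log(NKQ)$.
\end{informal}

There are thus two regimes.
While $\log(NKQ)$ is below a small multiple of $\eps^2N$, parallel queries save at most a constant factor over Hedge, and even the leading constant $2$ of Hedge is asymptotically optimal.
For larger $Q\ge Q_0$, the polynomial dependence on $1/\eps$ disappears, and an $R$-round algorithm needs $K^{\tilde\Theta(N/R)}$ queries per round.
For fixed $\eps$, the two bounds agree up to a constant factor.

Most earlier upper bounds concern $Q=1$.
Optimistic learning reduced individual regret over $T$ rounds from order $\sqrt T$ to $T^{1/4}$ \cite{SALS15} and then to polylogarithmic \cite{DFG21,FAL22,SPF25}.
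The best published bound is now $O(\sqrt N\log K)$ \cite{SP26,HL26}, which gives $O(\sqrt N\log K/\eps)$ rounds.
Ha and Luo \cite{HL26} leave its optimality open.
Our lower bound shows that the factor $\sqrt N$ is necessary up to $\sqrt{\log N}$, even for randomized and coordinated players.
A different approach applies cutting planes to the dual of the equilibrium program \cite{PR08}, and needs a number of rounds polynomial in $N$, $K$ and $\log(1/\eps)$.

Earlier lower bounds mostly count queries to pure profiles.
In that model, deterministic algorithms and exact solutions both require exponentially many queries \cite{BB15,HN18}, while randomized algorithms at fixed accuracy need a number logarithmic in $N$ \cite{GR16}.
For exact expected payoffs, the query complexity of large zero-sum games is $\tilde\Theta(\eps^{-2/3})$ \cite{KOS26,KS25}.
That lower bound builds the game in response to the queries, and so applies only to deterministic algorithms.
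To our knowledge, no lower bound polynomial in $N$ or $1/\eps$ was known for randomized algorithms with exact expected payoffs, even for $Q=1$.
Table~\ref{tab:rounds} collects these bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Work} & \textbf{Rounds} & \textbf{Scope}\\
\midrule
Hedge \cite{FS97,CBL06} & $\lceil2\eps^{-2}\log K\rceil$ & $Q=1$\\
Optimistic learning \cite{SP26,HL26} & $O(\eps^{-1}\sqrt N\log K)$ & $Q=1$\\
Cutting planes (\cite{PR08}, Cor.~\ref{cor:few}) & $O(NK\log(1/\eps))$ & $Q=1$\\
This paper & $O(1+N\log K\log(1/\eps)/\log Q)$ & $Q\ge Q_0$\\
\midrule
Kornowski and Shamir \cite{KS25} & $\tilde\Omega(\eps^{-2/3})$, for large $K$ & $Q=1$, deterministic\\
This paper & $\Omega(\min\{\eps^{-2},N/\log(NKQ)\}\log K)$ & any $Q$, randomized\\
\bottomrule
\end{tabular}
\medskip
\caption{Upper and lower bounds on the number of rounds needed to find an $\eps$-CCE.}
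\label{tab:rounds}
\end{table}

\subsection*{Where the two bounds come from}
Our algorithm keeps all the profiles it has queried.
If they do not support an equilibrium, duality provides a certificate, which is a system of weights on deviations \cite{HS89}.
As in totally corrective boosting \cite{WLR06}, we select the certificate that minimizes a regularizer.
We then sample from the product distribution that it induces.
One batch of samples refutes every certificate within R\'enyi divergence about $\log Q$, so the regularizer increases by about $\log Q$ per round.

The lower bound uses a chain of hidden stages, following Nemirovski \cite{Nem94}.
Each stage is one round of the classical coin-tossing lower bound for prediction with experts, played by all players at once.
A profile advances to the next stage only if the players, as a group, do well in the current one.
We select the active stage with the sparse vector technique from differential privacy \cite{DNRRV09,DR14}, so that no single player has much influence on it.
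To deal with exact feedback, we add a small Gaussian perturbation to each stage, with covariance proportional to the second moment of all later stages.

\subsection*{Parallel boosting and parallel optimization}
The closest results that we know of concern boosting, where rounds can be traded against exponentially many parallel calls to a weak learner \cite{KL24,LWY24,CHL24}.
The algorithms of \cite{LWY24,CHL24} also use one batch of samples to serve a whole neighborhood of distributions.
Boosting is a two-player zero-sum problem with a single distribution to track, whereas here there are $N$ distributions whose weights may differ by orders of magnitude.
In nonsmooth convex optimization in dimension $d$, with polynomially many queries per round, gradient descent is optimal only up to about $\sqrt d$ rounds \cite{BJLLS19}.
General games behave differently.
With two actions the dimension is $N$, and Hedge remains optimal up to about $N$ rounds, where cutting planes take over.

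\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms are natural and $[n]=\{1,\dots,n\}$.
The relation $\lesssim$ hides a universal constant.
The Bregman divergence of a differentiable function $\psi$ is
$D_\psi(z',z)=\psi(z')-\psi(z)-\ip{\nabla\psi(z)}{z'-z}$.
For $\theta>0$ and distributions $x,x'$ of full support on a finite set, the R\'enyi divergence of order $1+\theta$ is
\[
 \Ren_{1+\theta}(x'\|x)=\frac1\theta\log\sum_b x_b\,(x'_b/x_b)^{1+\theta}.
\]
It is additive over product distributions.
By H\"older's inequality, every event $E$ satisfies
\begin{equation}\label{eq:holder}
 x(E)\ge x'(E)^{1+1/\theta}\exp\bigl(-\Ren_{1+\theta}(x'\|x)\bigr).
\end{equation}

\subsection{Games and equilibria}
There are $N\ge2$ players, each with action set $[K]$, where $K\ge2$.
The set of pure profiles is $\cA=[K]^N$, and player $i$ has a payoff function $u_i\colon\cA\to[-1,1]$.
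We regard the game $u$ as a vector in $\R^{[N]\times\cA}$, and we identify a mixed profile $x=(x_1,\dots,x_N)$ with the corresponding product distribution on $\cA$.
The gain of player $i$ from deviating to $b\in[K]$ at $a\in\cA$ is
\[
 g_{ib}(a)=u_i(b,a_{-i})-u_i(a)\in[-2,2].
\]
A distribution $\mu$ on $\cA$ is an \emph{$\eps$-CCE} if
\[
 \gap_u(\mu):=\max_{i,b}\,\E_{a\sim\mu}\,g_{ib}(a)\le\eps.
\]
We use the same formula for $\gap_u$ when the entries of $u$ are not confined to $[-1,1]$.

\subsection{Queries and rounds}
A \emph{query} is a mixed profile $x$.
Its answer consists of the $NK$ exact values $\E_{a\sim x}u_i(b,a_{-i})$, which determine $\E_{a\sim x}g(a)$.
An \emph{$(R,Q)$-algorithm} works in $R$ rounds.
In each round it submits $Q$ queries, chosen from its random seed and the answers of earlier rounds.
It then outputs an arbitrary distribution on $\cA$.
Computation is unrestricted.
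Formally, $\Rounds(N,K,\eps,Q)$ is the least $R\ge1$ for which some $(R,Q)$-algorithm outputs an $\eps$-CCE with probability at least $2/3$ in every game.

For the lower bound we allow more.
A \emph{linear $(R,Q)$-algorithm} may evaluate any $NKQ$ linear functionals of $u$ in each round.
This covers correlated queries and derivatives of the expected payoffs of any order.

\section{Algorithm and main results}\label{sec:results}

\subsection{Certificates and their regularizer}
Consider the set of weights on deviations
\[
 \cZ=\Bigl\{z\in\R_+^{N\times K}:\sum_{i,b}z_{ib}=N\Bigr\}.
\]
If $z\in\cZ$ has positive entries, we write $z_i=\lambda_ix_i(z)$, where $\lambda_i=\sum_bz_{ib}$ is the \emph{mass} of player $i$ and $x_i(z)$ is a mixed strategy.
A player who deviates to an independent copy of their own strategy gains nothing.
This gives the identity behind the existence proof of Hart and Schmeidler \cite{HS89}:
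\begin{equation}\label{eq:HS}
 \E_{a\sim x(z)}\ip{z}{g(a)}=0.
\end{equation}
For $\cS\subseteq\cA$, define the polytope of \emph{certificates}
\[
 \cD(\cS)=\Bigl\{z\in\cZ:\ z_{ib}\ge\frac{\eps}{8K}\text{ for all }i,b,\quad
 \ip{z}{g(a)}\ge\frac{\eps N}2\text{ for all }a\in\cS\Bigr\}.
\]
Given $\theta\in(0,1/2]$, we regularize certificates by
\begin{equation}\label{eq:psi}
 \Psi(z)=\sum_{i=1}^N\psi(z_i),\qquad
 \psi(z_i)=-\frac1\theta\log\sum_{b=1}^Kz_{ib}^{1-\theta}.
\end{equation}
The function $\psi$ is convex, being the negative logarithm of a positive concave function.
It is the negative R\'enyi entropy of $x_i(z)$ plus a logarithmic barrier for $\lambda_i$.

\subsection{The algorithm}
Algorithm~\ref{alg:limes}, which we call \emph{lifted maximum-entropy sampling} (LIMES), queries only pure profiles.
Between rounds it solves one convex program in $NK$ variables.

\begin{algorithm}[h]
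\caption{LIMES}\label{alg:limes}
\begin{algorithmic}[1]
\State $\cS\gets\varnothing$
\While{$\cD(\cS)\neq\varnothing$}
 \State $z\gets\argmin_{z'\in\cD(\cS)}\Psi(z')$
 \State draw $Q$ independent profiles from $x(z)$, query them in one round, and add them to $\cS$
\EndWhile
\State \Return a distribution on $\cS$ that minimizes $\gap_u$
\end{algorithmic}
\end{algorithm}

\subsection{Round guarantees}
We begin with the upper bound.

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1]$, $\theta\in(0,1/2]$ and $Q\ge(NK)^2(9/\eps)^{4+2/\theta}$.
With probability at least $9/10$, Algorithm~\ref{alg:limes} returns an $\eps$-CCE after at most
\begin{equation}\label{eq:upper}
 2+\frac{12K^{3\theta}N\bigl(\log K+\theta^{-1}\log(8/\eps)\bigr)}{\log Q}
\end{equation}
rounds.
In particular, for $\theta=1/(3\log K)$ and $Q\ge Q_0$, the number of rounds is at most
\begin{equation}\label{eq:upper2}
 2+\frac{120\,N\log K\,\log(8/\eps)}{\log Q}.
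\end{equation}
\end{theorem}

The next theorem shows that the better of LIMES and Hedge is nearly optimal.

\begin{theorem}\label{thm:lower}
Let $c=10^{-7}$, $\eps\in(0,1/2]$ and $Q\ge1$, and suppose that
\begin{equation}\label{eq:lower}
 1\le R<c\,\min\Bigl\{\frac1{\eps^2},\,\frac{N}{\log(NKQ)}\Bigr\}\log K.
\end{equation}
For every randomized linear $(R,Q)$-algorithm, there is a game in which its output fails to be an $\eps$-CCE with probability at least $9/10$.
\end{theorem}

We have not optimized $c$.
When there are many players, the proof gives the sharp constant.

\begin{corollary}\label{cor:hedge}
Fix $\delta\in(0,1)$.
Let $K$ be large enough in terms of $\delta$, and let $\eps$ be small enough in terms of $\delta$ and $K$.
If $\log(NKQ)\le10^{-5}\delta^2\eps^2N$, then
\[
 (2-\delta)\,\eps^{-2}\log K\le\Rounds(N,K,\eps,Q)\le\lceil2\eps^{-2}\log K\rceil.
\]
\end{corollary}

When there are few actions, the condition $Q\ge Q_0$ can be dropped.

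\begin{corollary}\label{cor:few}
For $\eps\le1/2$ we have $\Rounds(N,K,\eps,1)\le\lceil3NK\log(3/\eps)\rceil$.
Hence, for fixed $K$ and every $Q\ge1$, up to factors polylogarithmic in $N/\eps$,
\[
 \Rounds(N,K,\eps,Q)=\tilde\Theta\bigl(1+\min\{\eps^{-2},\,N/\log(2Q)\}\bigr).
\]
In particular, for fixed $K$, the randomized sequential query complexity is $\tilde\Theta(\min\{\eps^{-2},N\})$.
\end{corollary}

Finally, self-play is as hard as adversarial play for a number of rounds almost linear in $N$.

\begin{corollary}\label{cor:regret}
Let the players follow any full-information learning rule, possibly with shared randomness and pooled observations, and let $1\le T<cN\log K/\log(NKQ)$ with $Q=1$.
There is a game in which, with probability at least $9/10$, some player has external regret greater than
$\min\{T/2,\sqrt{cT\log K/2}\}$ after $T$ rounds.
Thus every horizon-independent regret bound is $\Omega(\sqrt{N/\log N})$.
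\end{corollary}

\begin{remark}[Stronger equilibrium notions]
An $\eps$-Nash equilibrium is an $\eps$-CCE, and so is a distribution with swap regret at most $\eps$.
Theorem~\ref{thm:lower} therefore applies to Nash and correlated equilibria as well.
\end{remark}

\section{Proof overview}\label{sec:overview}

The proofs rest on four observations, two for each theorem.
We explain them here and give the full arguments in the appendices.

\subsection{One batch refutes a whole neighborhood}
By \eqref{eq:HS} and Markov's inequality, a certificate $z'$ is refuted by a sample from its own distribution $x(z')$ with probability $\Omega(\eps)$.
By \eqref{eq:holder}, a sample from $x(z)$ still has a noticeable chance of refuting it if
$\Ren_{1+\theta}(x(z')\|x(z))\le\frac12\log Q$.
Certificates have only $NK$ coordinates, so $Q$ samples refute all such $z'$ at once (Lemma~\ref{lem:round}).

\subsection{The regularizer pays for the movement}
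The algorithm minimizes $\Psi$ over shrinking convex sets.
The Bregman divergences between consecutive minimizers therefore sum to at most the range of $\Psi$.
With the ordinary entropy on $\cZ$, this would control the movement of player $i$ only in proportion to the mass $\lambda_i$, which can be as small as $\eps/8$.

Regularizers on unnormalized strategies were used for learning in games in \cite{FAL22}, and versions designed to cope with small masses appear in \cite{SPF25,ALM26}.
We use the same principle, but need a bound that holds at all distances and for a divergence of order greater than one.
The regularizer \eqref{eq:psi} provides it.
Whatever the masses are, Lemma~\ref{lem:breg} gives
\begin{equation}\label{eq:key}
 \Ren_{1+\theta}\bigl(x(z')\|x(z)\bigr)\le3K^{3\theta}D_\Psi(z',z).
\end{equation}
For $\theta=1/(3\log K)$, a typical round thus raises $\Psi$ by $\Omega(\log Q)$.
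The range of $\Psi$ is $O(N\log K\log(8/\eps))$, which yields \eqref{eq:upper2}.

\subsection{A chain of stages that no single player controls}
For the lower bound, set $T=R+1$.
For each stage $k\le T$, draw a random sign $\sigma_k(i,b)$ for every player $i$ and action $b$.
At a profile $a$, the active stage is roughly the first $k$ for which $\frac1N\sum_i\sigma_k(i,a_i)$ is below a threshold $\beta$, and player $i$ receives $\sigma_k(i,a_i)$.
The players then earn at most about $\beta$ on average.
However, each player has an action whose signs average about $\sqrt{\log K/T}$ over the stages.
If $\beta$ is smaller than this, the average player gains by deviating, unless the profile has passed all $T$ stages.

This argument requires that a deviation rarely changes the active stage, even if many stages are close to their thresholds.
With a random common threshold and exponential stopping probabilities, a deviation changes the law of the active stage by $\tilde O(N^{-1/2})$, with only a logarithmic dependence on $T$ (Lemma~\ref{lem:gates}).

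\subsection{Masking exact feedback}
Without knowledge of $\sigma_k$, any given profile passes stage $k$ with tiny probability.
The sum $W_{k+1}$ of all later stages therefore has a tiny second moment in every entry, although some of its entries are large.
We add to stage $k$ a Gaussian vector $G_k$ whose covariance is a large multiple of the conditional second moment matrix of $W_{k+1}$.
This vector is uniformly small, so it barely affects the equilibria.
Yet it dominates $W_{k+1}$ in mean square along every linear functional.

Each mask depends on the earlier signs and could reveal them.
We therefore define the masks backwards, so that $G_k$ also covers the later masks.
The first round can then be answered from $\sigma_1$ and $G_1$ alone, and each later query becomes a linear query to $W_2$.
This removes one round and one stage (Lemma~\ref{lem:elim}).
Gaussian noise has been used to analyze adaptive linear measurements in matrix problems \cite{SER18,KW23}, and round elimination comes from communication complexity \cite{MNSW98}.

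After $R$ eliminations, the output is nearly independent of $\sigma_T$, and so it rarely passes the last stage.
With fair signs we can take $\beta$ of order $\sqrt{\log(NKQ)/N}$, which gives Theorem~\ref{thm:lower} for $R\gtrsim\log K$.
Biased signs handle smaller $R$.

\section{Concluding remarks}\label{sec:conclusion}

For $Q\ge Q_0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the round complexity of coarse correlated equilibria up to a factor $O(\log(1/\eps))$.
That factor comes from the barrier on the masses, and we do not know whether it is needed.
Our bounds also leave a gap when $K$ is large, $Q<Q_0$ and $N\ll\eps^{-2}$.
The zero-sum results of \cite{KS25,KOS26} indicate that the answer has a different form there.
It would also be interesting to find the dependence on $K$ for correlated equilibria, for which the certificates have $NK^2$ coordinates.

\appendix

\section{Properties of the regularizer}\label{app:reg}

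Throughout this appendix, $\alpha=1-\theta\in[1/2,1)$.
Every distribution $x$ on $[K]$ satisfies
\begin{equation}\label{eq:escort}
 1\le\sum_bx_b^\alpha\le K^\theta.
\end{equation}

\begin{lemma}[Range]\label{lem:range}
The values of $\Psi$ on $\cD(\varnothing)$ lie in an interval of length
\[
 \Omega:=N\bigl(\log K+\theta^{-1}\log(8/\eps)\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:escort}, $\psi(z_i)+(\alpha/\theta)\log\lambda_i\in[-\log K,0]$.
Since $\lambda_i\ge\eps/8$, we get $\Psi(z)\le N\theta^{-1}\log(8/\eps)$.
Since $\sum_i\lambda_i=N$, we have $\sum_i\log\lambda_i\le0$, and so $\Psi(z)\ge-N\log K$.
\end{proof}

\begin{lemma}[Bregman divergence controls R\'enyi divergence]\label{lem:breg}
Let $x,x'$ be distributions of full support on $[K]$, and let $\lambda,\lambda'>0$.
Then
\[
 \Ren_{1+\theta}(x'\|x)\le3K^{3\theta}D_\psi(\lambda'x',\lambda x).
\]
\end{lemma}

\begin{proof}
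For $t>0$, define
\[
 f(t)=\alpha t+\theta-t^\alpha,\qquad F(t)=t^{1+\theta}-(1+\theta)t+\theta.
\]
Both functions are convex and vanish at $t=1$ together with their derivatives, so both are nonnegative.
We claim that
\begin{equation}\label{eq:fF}
 F(t)\le3\max\{1,t\}^\theta f(t).
\end{equation}
For $t\le1$, this follows from $F''(t)/f''(t)=\frac{1+\theta}{1-\theta}t^{2\theta}\le3$.
For $t\ge1$, direct expansion gives
\[
 \frac{1+\theta}{1-\theta}\,t^\theta f(t)-F(t)=\theta h(t),\qquad
 h(t)=t^{1+\theta}-1-\frac{1+\theta}{1-\theta}\,(t-t^\theta).
\]
Here $h(1)=0$, and
$h'(t)=\frac{1+\theta}{1-\theta}\bigl[(1-\theta)t^\theta+\theta t^{\theta-1}-1\bigr]\ge0$
by the weighted AM--GM inequality.
This proves \eqref{eq:fF}.

Now put
\[
 S=\sum_bx_b^\alpha,\quad S'=\sum_b(x'_b)^\alpha,\quad
 \pi_b=\frac{x_b^\alpha}{S},\quad L_b=\frac{x'_b}{x_b},\quad s=\Bigl(\frac S{S'}\Bigr)^{1/\alpha}.
\]
Then $\E_\pi(sL)^\alpha=1$, so
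\[
 \Delta:=\E_\pi f(sL)=\alpha\bigl(\E_\pi[sL]-1\bigr).
\]
Let $v=\lambda'/(\lambda s)$.
The definition of $\psi$ and the inequality $y-1\ge\log y$ give
\begin{equation}\label{eq:Dlow}
 \theta D_\psi(\lambda'x',\lambda x)
 =\alpha\bigl(v\,\E_\pi[sL]-1-\log v\bigr)
 \ge\alpha\log(1+\Delta/\alpha).
\end{equation}

On the other hand, $\E_xL=1$ implies
$\E_xF(sL)=s^{1+\theta}(\E_xL^{1+\theta}-1)+F(s)$.
Since $\max\{1,L_b\}\le1/x_b$, inequality \eqref{eq:fF} gives
$\E_xF(sL)\le3\max\{1,s\}^\theta S\Delta$.
Therefore
\[
 \E_xL^{1+\theta}-1\le3\,\frac{\max\{1,s\}^\theta S}{s^{1+\theta}}\,\Delta\le3K^{3\theta}\Delta.
\]
For the last step, use \eqref{eq:escort}.
If $s\ge1$, the fraction is at most $S\le K^\theta$.
If $s<1$, it is at most $S(S'/S)^3\le K^{3\theta}$, because $(1+\theta)/\alpha\le3$.

Finally, $3\alpha K^{3\theta}\ge1$, so Bernoulli's inequality yields
\[
 \theta\Ren_{1+\theta}(x'\|x)\le\log(1+3K^{3\theta}\Delta)\le3K^{3\theta}\alpha\log(1+\Delta/\alpha).
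\]
Combining this with \eqref{eq:Dlow} proves the lemma.
\end{proof}

Summing Lemma~\ref{lem:breg} over the players gives \eqref{eq:key}.

\section{Proof of the upper bound}\label{app:upper}

\begin{lemma}[Stopping]\label{lem:stop}
If $\cD(\cS)=\varnothing$, then some distribution on $\cS$ is an $\eps$-CCE.
\end{lemma}

\begin{proof}
The set $\cS$ is nonempty, because $\cD(\varnothing)$ contains the point with all entries $1/K$.
Suppose that $\cS$ supports no $\eps$-CCE.
By the minimax theorem, some $z^*\in\cZ$ satisfies $\ip{z^*}{g(a)}>\eps N$ for all $a\in\cS$.
Let $z_{ib}=(1-\eps/8)z^*_{ib}+\eps/(8K)$.
Then $z\in\cZ$, and for all $a\in\cS$,
\[
 \ip{z}{g(a)}\ge(1-\eps/8)\eps N-\eps N/4\ge\eps N/2.
\]
Hence $z\in\cD(\cS)$, a contradiction.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
Let $Q$ be as in Theorem~\ref{thm:upper}, fix $z\in\cD(\varnothing)$, and set
\[
 \cB=\bigl\{z'\in\cD(\varnothing):\Ren_{1+\theta}(x(z')\|x(z))\le\tfrac12\log Q\bigr\}.
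\]
If $\cS$ contains $Q$ independent samples from $x(z)$, then $\cD(\cS)\cap\cB=\varnothing$ with probability at least $20/21$.
\end{lemma}

\begin{proof}
For $z'\in\cB$, let $E(z')=\{a:\ip{z'}{g(a)}\le\eps N/4\}$.
Under $x(z')$, the variable $\ip{z'}{g(a)}$ has mean zero by \eqref{eq:HS}, and it is at least $-2N$.
So $E(z')$ has probability at least $\eps/(8+\eps)\ge\eps/9$ under $x(z')$.
By \eqref{eq:holder}, its probability under $x(z)$ is at least $(\eps/9)^{1+1/\theta}Q^{-1/2}$.
All $Q$ samples miss it with probability at most
\[
 \exp\bigl(-\sqrt Q\,(\eps/9)^{1+1/\theta}\bigr)\le\exp(-9NK/\eps)\le(21/\eps)^{-2NK}.
\]

The set $\cB$ lies in an $\ell_1$ ball of radius $N$ in $\R^{NK}$.
By the volume argument, it contains an $(\eps N/10)$-net in $\ell_1$ of size at most $(21/\eps)^{NK}$.
With probability at least $20/21$, the sample meets $E(z')$ for every $z'$ in this net.
In that case, every $z''\in\cB$ has a sampled profile $a$ with
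$\ip{z''}{g(a)}\le\eps N/4+\eps N/5<\eps N/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:stop}, the output is an $\eps$-CCE whenever the algorithm stops.
Let $z^t$ be the certificate used in round $t$, and call the round \emph{good} if the event of Lemma~\ref{lem:round} occurs for $z^t$.
The sets $\cD(\cS)$ are convex and shrink over time.
So, if round $t+1$ takes place, the optimality of $z^t$ gives
\[
 \Psi(z^{t+1})-\Psi(z^t)\ge D_\Psi(z^{t+1},z^t)\ge0.
\]
If round $t$ is good, then \eqref{eq:key} shows that this increase exceeds $\log Q/(6K^{3\theta})$.
By Lemma~\ref{lem:range}, the algorithm stops no later than the end of its $n$th good round, where
$n=1+\lfloor6K^{3\theta}\Omega/\log Q\rfloor$.

Conditionally on the past, each round is bad with probability at most $1/21$.
By Markov's inequality, more than $n$ of the first $2n$ rounds are bad with probability at most $2/21<1/10$.
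This proves \eqref{eq:upper}.
For $\theta=1/(3\log K)\le1/2$, we have $K^{3\theta}=e$, and
$12e\,(1+3\log(8/\eps))\le120\log(8/\eps)$ gives \eqref{eq:upper2}.
\end{proof}

\section{The hard game}\label{app:game}

Fix an integer $T\ge2$, a bias $\rho\in(0,1)$ and a threshold $\beta\ge0$.
For $k\in[T]$, $i\in[N]$ and $b\in[K]$, let $\sigma_k(i,b)\in\{\pm1\}$ be independent signs, each equal to $1$ with probability $\rho$.
Define
\[
 Z_k(a)=\sum_{i=1}^N\sigma_k(i,a_i),\qquad
 \gamma_\rho(T,K)=\frac1T\,\E\max_{b\in[K]}\sum_{k=1}^T\sigma_k(1,b).
\]
Let $p$ be any number such that
\begin{equation}\label{eq:p}
 \Prob\bigl(Z_k(a)>N\beta\bigr)\le p.
\end{equation}
The left-hand side does not depend on $k$ or $a$.

\subsection{Selecting the active stage}
Set
\[
 \Lambda=\log(30T),\qquad w=\sqrt{N/\Lambda},\qquad \varphi(y)=\exp(-\max\{y,0\}/w).
\]
Given a profile $a$, draw $\vartheta$ uniformly from $[N\beta,N\beta+w]$.
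Visit the stages in order, and stop at stage $k$ with probability $\varphi(Z_k(a)-\vartheta)$.
The probabilities of passing the first $k$ stages and of stopping at stage $k$ are
\[
 s_k(a)=\E_\vartheta\prod_{l\le k}\bigl(1-\varphi(Z_l(a)-\vartheta)\bigr),\qquad
 f_k(a)=s_{k-1}(a)-s_k(a),
\]
with $s_0=1$.
Both depend only on $\sigma_{\le k}$, and $\sum_kf_k(a)=1-s_T(a)$.

\begin{lemma}[Stage selection]\label{lem:gates}
For every profile $a$, and every $a'$ that differs from $a$ in at most one coordinate,
\begin{align}
 \E[s_k(a)\mid\sigma_{<k}]&\le p\,s_{k-1}(a),\label{eq:pass}\\
 \sum_kf_k(a)Z_k(a)&\le N\beta+\sqrt{N\Lambda},\label{eq:earn}\\
 \sum_k|f_k(a)-f_k(a')|&\le12/w.\label{eq:stable}
\end{align}
\end{lemma}

\begin{proof}
Stage $k$ can be passed only if $Z_k(a)>N\beta$.
Thus $s_k(a)\le s_{k-1}(a)\mathbf 1\{Z_k(a)>N\beta\}$, which gives \eqref{eq:pass}.

Next, $f_k(a)\le\exp(-(Z_k(a)-N\beta-w)/w)$.
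Apply Jensen's inequality, assigning the value $0$ to the remaining probability $s_T(a)$:
\[
 \sum_kf_k(a)Z_k(a)\le w\log\Bigl(s_T(a)+\sum_kf_k(a)e^{Z_k(a)/w}\Bigr)
 \le N\beta+w+w\log(T+1).
\]
Since $1+\log(T+1)\le\Lambda$, this gives \eqref{eq:earn}.

For \eqref{eq:stable}, we use the threshold shift from the analysis of the sparse vector technique.
Let $f_k(a;\vartheta)$ be the probability of stopping at $k$ given $\vartheta$.
We have $|Z_l(a)-Z_l(a')|\le2$ for all $l$.
Replacing $(a,\vartheta)$ by $(a',\vartheta-2)$ therefore increases every argument of $\varphi$ by an amount in $[0,4]$.
No passing probability decreases, and the stopping probability at stage $k$ is multiplied by at least $e^{-4/w}$.
Hence $f_k(a';\vartheta-2)\ge e^{-4/w}f_k(a;\vartheta)$, and so
\[
 f_k(a')\ge e^{-4/w}\,\E_\vartheta\bigl[f_k(a;\vartheta)\mathbf 1\{\vartheta\ge N\beta+2\}\bigr].
\]
Since $\sum_kf_k(a;\vartheta)\le1$, it follows that
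\[
 \sum_k\max\{f_k(a)-f_k(a'),0\}\le1-e^{-4/w}+\Prob(\vartheta<N\beta+2)\le6/w.
\]
Exchanging $a$ and $a'$ completes the proof.
\end{proof}

\subsection{Equilibria must pass every stage}
Define vectors in $\R^{[N]\times\cA}$ by
\[
 U_k(i,a)=f_k(a)\,\sigma_k(i,a_i),\qquad U=\sum_{k=1}^TU_k.
\]
The entries of $U$ lie in $[-1,1]$.
For a distribution $\mu$ on $\cA$, write $s_T(\mu)=\E_{a\sim\mu}s_T(a)$.

\begin{lemma}[A profitable deviation]\label{lem:gap}
With probability at least $29/30$, every distribution $\mu$ on $\cA$ satisfies
\[
 \gap_U(\mu)\ge\gamma_\rho(T,K)-\beta-15\sqrt{\Lambda/N}-s_T(\mu).
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_\rho(T,K)\le1$.
Let $q_i$ be the smallest action that maximizes $\sum_k\sigma_k(i,\cdot)$, and let $q=(q_1,\dots,q_N)$.
The definition of $q_i$ is symmetric in the stages, so $\E\,\sigma_k(i,q_i)=\gamma$ for each $k$.
For fixed $k$, these signs are independent across players.
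By Hoeffding's inequality and a union bound, with probability at least $1-Te^{-\Lambda}=29/30$,
\[
 Z_k(q)\ge N\gamma-\sqrt{2N\Lambda}\qquad\text{for all }k.
\]
By \eqref{eq:stable}, $U(i,(q_i,a_{-i}))\ge\sum_kf_k(a)\sigma_k(i,q_i)-12/w$.
On the above event, we average over the players and use \eqref{eq:earn} to get, for every $a$,
\begin{align*}
 \frac1N\sum_i\bigl[U(i,(q_i,a_{-i}))-U(i,a)\bigr]
 &\ge\sum_kf_k(a)\frac{Z_k(q)-Z_k(a)}N-\frac{12}w\\
 &\ge\gamma-s_T(a)-\beta-(\sqrt2+1+12)\sqrt{\Lambda/N}.
\end{align*}
The expectation of the left-hand side under $\mu$ is at most $\gap_U(\mu)$.
\end{proof}

\section{Masking and round elimination}\label{app:mask}

We keep the notation of Appendix~\ref{app:game}, and assume that $0<p\le1/81$.

\subsection{The masks}
Let $\xi_1,\dots,\xi_T$ be standard Gaussian vectors in $\R^{[N]\times\cA}$, independent of each other and of the signs.
Set $W_{T+1}=0$ and, for $k=T,\dots,1$, define
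\begin{equation}\label{eq:masks}
 \Sigma_k=p^{-1/2}\,\E\bigl[W_{k+1}W_{k+1}^\top\mid\sigma_{<k}\bigr],\qquad
 G_k=\Sigma_k^{1/2}\xi_k,\qquad
 W_k=U_k+G_k+W_{k+1}.
\end{equation}
Thus $G_T=0$ and $W_1=U+G$, where $G=\sum_kG_k$.
The matrix $\Sigma_k$ is a function of $\sigma_{<k}$, and $W_{k+1}$ is a function of the signs and of $\xi_{>k}$.

\begin{lemma}[The masks are small]\label{lem:small}
$\E\|G\|_\infty\le p^{1/4}\sqrt{6(T-1)NK}$.
\end{lemma}

\begin{proof}
Fix $(i,a)$.
We show by backward induction that $\E[W_k(i,a)^2\mid\sigma_{<k}]\le3s_{k-1}(a)$.
This is trivial for $k=T+1$.
If it holds for $k+1$, then \eqref{eq:pass} gives
\[
 \E[W_{k+1}(i,a)^2\mid\sigma_{<k}]\le3p\,s_{k-1}(a).
\]
So the corresponding diagonal entry of $\Sigma_k$ is at most $3\sqrt p\,s_{k-1}(a)$.
Given $\sigma_{<k}$, the vector $G_k$ is centered and independent of $U_k+W_{k+1}$.
Also, $U_k(i,a)^2\le s_{k-1}(a)$.
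Therefore
\[
 \E[W_k(i,a)^2\mid\sigma_{<k}]\le(3\sqrt p+2+6p)\,s_{k-1}(a)\le3s_{k-1}(a),
\]
which completes the induction.

Given all the signs, each of the $NK^N$ entries of $G$ is thus a centered Gaussian with variance at most $3(T-1)\sqrt p$.
The claim follows from the Gaussian maximal inequality and $\log(2NK^N)\le NK$.
\end{proof}

\subsection{Removing one round}

\begin{lemma}[Masking]\label{lem:mask}
Let $(\omega,H)$ be a random pair, where $H\in\R^d$ satisfies $\E[HH^\top]\preceq\kappa\Sigma$.
Let $X\sim\mathcal N(0,\Sigma)$ be independent of $(\omega,H)$.
For every linear map $A\colon\R^d\to\R^m$, there is a matrix $B$, depending only on $A$ and $\Sigma$, such that $AB=0$ and the laws of $(\omega,X+H)$ and $(\omega,X+BH)$ are within total variation distance $\frac12\sqrt{\kappa m}$.
\end{lemma}

\begin{proof}
Let $J$ be the pseudoinverse of $\Sigma^{1/2}$, and let $\Pi$ be the orthogonal projection onto the row space of $A\Sigma^{1/2}$.
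Set $B=\Sigma^{1/2}(I-\Pi)J$, so that $AB=0$.
The moment condition implies that $H$ lies in the range of $\Sigma$ almost surely, and that $h=JH$ satisfies $\E[hh^\top]\preceq\kappa I$.
Writing $X=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian, we have
\[
 X+H=\Sigma^{1/2}(\xi+h),\qquad X+BH=\Sigma^{1/2}(\xi+h-\Pi h).
\]
Condition on $(\omega,H)$ and apply the data processing inequality.
The Kullback--Leibler divergence between the two laws is at most $\frac12\E\|\Pi h\|_2^2\le\frac12\kappa m$.
Pinsker's inequality gives the claim.
\end{proof}

\begin{lemma}[Round elimination]\label{lem:elim}
Fix $k\in[T]$ and a value of $\sigma_{<k}$.
Suppose that an algorithm evaluates $m$ linear functionals of $W_k$ in each of $T-k$ rounds, and then outputs a distribution $\mu$ on $\cA$.
The algorithm may depend on $\sigma_{<k}$.
Then
\[
 \E[s_T(\mu)\mid\sigma_{<k}]\le p+\tfrac12(T-k)\,p^{1/4}\sqrt m.
\]
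\end{lemma}

\begin{proof}
By conditioning on the seed, we may assume that the algorithm is deterministic.
We use backward induction on $k$.
For $k=T$, the output is fixed, and \eqref{eq:pass} applies.

Let $k<T$.
The first round evaluates a fixed linear map $A$ with values in $\R^m$.
Apply Lemma~\ref{lem:mask}, conditionally on $\sigma_{<k}$, with
\[
 \omega=\sigma_{\ge k},\qquad H=W_{k+1},\qquad X=G_k,\qquad\kappa=\sqrt p.
\]
Both $U_k$ and the function $s_T$ are determined by $\omega$, and $s_T$ takes values in $[0,1]$.
So the expectation of $s_T(\mu)$ changes by at most $\frac12p^{1/4}\sqrt m$ if we run the algorithm on
\[
 \widetilde W=U_k+G_k+BW_{k+1}
\]
in place of $W_k$.

Now condition further on $(\sigma_k,\xi_k)$.
This fixes $U_k+G_k$, and it leaves $(\sigma_{>k},W_{k+1})$ with its conditional law given $\sigma_{\le k}$.
Since $AB=0$, the first answer $A\widetilde W=A(U_k+G_k)$ is fixed too.
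If a later round evaluates a map $A'$, its answer is $A'(U_k+G_k)+A'BW_{k+1}$, which requires only $m$ linear functionals of $W_{k+1}$.
The run on $\widetilde W$ is therefore the run of an algorithm with $T-k-1$ rounds on $W_{k+1}$.
The induction hypothesis bounds its expected value of $s_T(\mu)$, and averaging over $(\sigma_k,\xi_k)$ completes the proof.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proposition}\label{prop:lower}
Let $R\ge1$, $T=R+1$, $m=NKQ$ and $M=NKRm$.
Suppose that $\rho$ and $\beta$ satisfy \eqref{eq:p} with $p=M^{-20}$.
For every randomized linear $(R,Q)$-algorithm, there is a game $u$ in which its output $\mu$ satisfies, with probability at least $9/10$,
\begin{equation}\label{eq:master}
 \gap_u(\mu)\ge\gamma_\rho(T,K)-\beta-17\sqrt{\log(30T)/N}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau=N^{-1/2}$, and run the algorithm on $u=W_1/(1+\tau)$.
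On answers that are inconsistent with payoffs in $[-1,1]$, extend the algorithm in any way that respects its budget.
Note that $M\ge4$ and $p^{1/4}=M^{-5}$.
Markov's inequality, together with Lemma~\ref{lem:small} and Lemma~\ref{lem:elim} for $k=1$, gives
\begin{align*}
 \Prob(\|G\|_\infty>\tau)&\le M^{-5}\sqrt{6RN^2K}\le3M^{-4},\\
 \Prob(s_T(\mu)>\tau)&\le\sqrt N\bigl(M^{-20}+\tfrac12R\sqrt m\,M^{-5}\bigr)\le M^{-4}.
\end{align*}
With probability at least $1-4/256-1/30>9/10$, neither of these events occurs and the conclusion of Lemma~\ref{lem:gap} holds.
In that case $u$ has entries in $[-1,1]$, and
\[
 (1+\tau)\gap_u(\mu)\ge\gap_U(\mu)-2\tau\ge y:=\gamma_\rho(T,K)-\beta-15\sqrt{\Lambda/N}-3\tau.
\]
Since $y\le1$, we have $y/(1+\tau)\ge y-\tau$.
Since $\Lambda\ge\log60>4$, we have $4\tau\le2\sqrt{\Lambda/N}$.
This gives \eqref{eq:master}.
The probability so far is over both $u$ and the seed.
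By averaging, some fixed $u$ with entries in $[-1,1]$ satisfies \eqref{eq:master} with probability at least $9/10$ over the seed alone.
\end{proof}

For fair signs, Hoeffding's inequality allows $\beta=\sqrt{40\log M/N}$.
Moreover, $\log(30T)\le3\log M$, and $M\le(NKQ)^3$ whenever $R\le N$.
So, for $R\le N$, inequality \eqref{eq:master} implies
\begin{equation}\label{eq:fair}
 \gap_u(\mu)\ge\gamma_{1/2}(R+1,K)-63\sqrt{\log(NKQ)/N}.
\end{equation}
The following estimate is standard, and we include a proof to fix the constant.

\begin{lemma}\label{lem:gamma}
If $T\ge\frac15\log K$, then $\gamma_{1/2}(T,K)\ge\frac1{18}\sqrt{\log K/T}$.
\end{lemma}

\begin{proof}
Let $d=\min\{T,\lfloor\log_2K\rfloor\}$, so that $d\ge\frac15\log K$.
Form $d$ disjoint blocks of $\lfloor T/d\rfloor\ge T/(2d)$ stages.
For each action, write each block sum as its absolute value times an independent fair sign.
By Khintchine's inequality, the expected absolute value is at least $\frac12\sqrt{T/d}$.
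Select an action whose $d$ block signs have the largest sum, breaking ties by index.
With probability at least $1-(1-2^{-d})^K\ge1-1/e$, this sum equals $d$.
Its mean is thus at least $(1-2/e)d\ge d/4$.
The selection is independent of the absolute values and of the stages outside the blocks.
Hence $T\gamma_{1/2}(T,K)\ge\frac18\sqrt{dT}$, and $8\sqrt5<18$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T=R+1\le2R$.
Condition \eqref{eq:lower} implies $R<cN$.
Hence $N>10^7$, $30T\le N$ and $M\le(NKQ)^3$.

Suppose first that $T\ge\frac15\log K$, and put $\eta=\max\{\eps,\sqrt{\log(NKQ)/N}\}$.
By \eqref{eq:lower}, $\sqrt{\log K/T}\ge\eta/\sqrt{2c}\ge2000\,\eta$.
By \eqref{eq:fair} and Lemma~\ref{lem:gamma}, with probability at least $9/10$ the gap is at least $(2000/18-63)\eta>\eps$.

Suppose next that $T<\frac15\log K$.
Take $\rho=(3/K)^{1/T}$ and $\beta=0$.
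Since $\log12<5/2$,
\[
 \log\frac1{4\rho}\ge\frac{\log K}T-\log12\ge\frac{\log K}{2T}.
\]
Therefore
\[
 \Prob(Z_k(a)>0)\le2^N\rho^{N/2}\le K^{-N/(4T)}\le M^{-20},
\]
where the last step uses $80T\log M\le240T\log(NKQ)\le480cN\log K$.
Each action has all $T$ of its signs positive with probability $3/K$, so $\gamma_\rho(T,K)\ge1-2e^{-3}>0.9$.
By Proposition~\ref{prop:lower}, with probability at least $9/10$ the gap is at least $0.9-17\sqrt{\log N/N}>1/2\ge\eps$.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

With payoffs in $[-1,1]$, Hedge has regret at most $\sqrt{2R\log K}$ after $R$ rounds \cite[Theorem~2.2]{CBL06}.
The gap of the empirical distribution of play is the largest regret divided by $R$.
Hence $\Rounds(N,K,\eps,Q)\le\lceil2\eps^{-2}\log K\rceil$ for all $Q$.
Together with Theorems~\ref{thm:upper} and~\ref{thm:lower}, this proves the Main Theorem.

\begin{proof}[Proof of Corollary~\ref{cor:hedge}]
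Only the lower bound remains.
We use the limit
\[
 \lim_{K\to\infty}\lim_{T\to\infty}\frac{\gamma_{1/2}(T,K)}{\sqrt{2\log K/T}}=1,
\]
which follows from the central limit theorem and the asymptotics of Gaussian maxima \cite[Section~3.7]{CBL06}.
Let $R=\lfloor(2-\delta)\eps^{-2}\log K\rfloor$.
Since $\sqrt{2/(2-\delta)}\ge1+\delta/4$, our assumptions on $K$ and $\eps$ give $\gamma_{1/2}(R+1,K)\ge(1+\delta/5)\eps$.
The assumption on $Q$ gives $R\le N$ and $63\sqrt{\log(NKQ)/N}<\delta\eps/5$.
By \eqref{eq:fair}, $R$ rounds do not suffice.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:few}]
We run the method of Papadimitriou and Roughgarden \cite{PR08} with centers of gravity in place of ellipsoids.
Let $\cC_0=\cZ$.
In round $t$, let $z^t$ be the centroid of $\cC_{t-1}$, query $x(z^t)$, and set
\[
 g^t=\E_{a\sim x(z^t)}g(a),\qquad\cC_t=\{z\in\cC_{t-1}:\ip{z}{g^t}\ge0\}.
\]
If $g^t=0$, we have found an equilibrium.
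Otherwise, by \eqref{eq:HS}, the cut passes through the centroid.
By Gr\"unbaum's theorem \cite{Gru60}, such a cut keeps a fraction of the volume between $1/e$ and $1-1/e$.

Suppose that no mixture of $x(z^1),\dots,x(z^R)$ is an $\eps$-CCE.
By the minimax theorem, some $z^*\in\cZ$ has $\ip{z^*}{g^t}>\eps N$ for all $t\le R$.
Then $(1-\eps/3)z^*+(\eps/3)\cZ\subseteq\cC_R$, and so $(\eps/3)^{NK}\le(1-1/e)^R$.
This forces $R<3NK\log(3/\eps)$, which proves the first claim.

Now fix $K$.
If $Q<Q_0$, then $\log(2Q)=O(\log(N/\eps))$, so the first claim and Hedge give the upper bound.
If $Q\ge Q_0$, Theorem~\ref{thm:upper} and Hedge give it.
The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Running the learning rule for $T$ rounds and returning the empirical distribution of play is a $(T,1)$-algorithm.
Its gap is the largest regret divided by $T$.
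Apply Theorem~\ref{thm:lower} with $\eps=\min\{1/2,\sqrt{c\log K/(2T)}\}$.
For the last claim, take the largest admissible $T$, which is $\Omega(N/\log N)$ for large $N$.
\end{proof}

\end{document}
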